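\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}\newcommand{\TT}{\mathbb T}
\newcommand{\cE}{\mathcal E}\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}
\newcommand{\bu}{\mathbf u}\newcommand{\bc}{\mathbf c}
\newcommand{\bG}{\mathbf G}\newcommand{\bF}{\mathbf F}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Point observability of the Schr\"odinger equation\\ on networks with receding walls}
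\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free Schr\"odinger equation on a compact network in which some Dirichlet ends recede at constant speed while everything else is at rest. For trivalent networks all of whose ends recede, at rationally independent speeds, we prove a dichotomy valid for almost all edge lengths. If there is no triangle and at least three edges leave every non-empty set of junctions, then the value at any one junction observes the equation exactly in $L_2$, in arbitrarily short time. Otherwise exact observability fails in every time, even with a sensor at each junction. Within this class, three receding walls and one sensor can thus handle arbitrarily many cycles, and two walls almost never suffice. The positive part rests on a criterion that also allows junctions of higher degree. Duality gives exact controllability by one scalar control.
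\end{abstract}

\section{Introduction}

Let $\Gamma$ be a finite connected graph with edge set $\cE$. We call its vertices of degree one \emph{walls} and the others \emph{junctions}, and assume that there is a junction. The edge $e$ has length
\[
\ell_e(t)=L_e+\varepsilon_et .
\]
Here $\varepsilon_e>0$ on a non-empty set $\cE_1$ of edges that end at a wall, and $\varepsilon_e=0$ on the set $\cE_0$ of all other edges. Measuring $x$ from a junction on every edge, we consider
\begin{equation}\label{S}\tag{$S_\Gamma$}
\left\{\begin{array}{ll}
i\partial_tu_e+\partial_x^2u_e=0 & 0<x<\ell_e(t),\\
u=0&\text{at the walls},\\
u\text{ continuous},\quad \sum_e\partial_\nu u_e=0\qquad&\text{at the junctions},\\
u(\cdot,0)=u_0\in L_2(\Gamma),
\end{array}\right.
\end{equation}
where $\partial_\nu$ points into the edge. Given a junction $a$ and $\tau>0$, we ask whether
\begin{equation}\label{obs}
c(\tau)\|u_0\|_{L_2}^2\ \le\ \int_0^\tau|u(a,t)|^2\,dt\ \le\ C(\tau)\|u_0\|_{L_2}^2 .
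\end{equation}

The question comes from Hoang \cite{H}. On an interval at rest the lower estimate fails. Using the explicit solutions of Doescher and Rice \cite{DR}, he found that a receding wall can restore it (see Remark~\ref{rem:res} for a resonant exception). Related results for moving sensors on a circle are in \cite{JK,HJWW}.

On a network at rest the obstruction is stronger, since eigenfunctions can concentrate on cycles and on paths between walls \cite{CdV}. Control from one point is known in weighted spaces, under Diophantine conditions \cite{DZ}. Exact controllability in $L_2$ holds if the control region meets every cycle and every path between two walls, and for almost all stars this is also necessary \cite{ADJL}. That condition asks for more and more controls as the network grows. For the well-posedness of equations on graphs with varying lengths, see \cite{SS}.

We show that a bounded amount of motion can replace all these controls but one. Take any $3$-connected trivalent graph without triangles, for instance a fullerene. Remove one vertex, and let the three loose ends recede at rationally independent speeds, however small. For almost all lengths, \eqref{obs} then holds for every junction and every $\tau>0$, although no cycle contains a moving edge. Theorem~\ref{thm:main} determines all trivalent networks with receding ends that behave in this way.

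The number three has a heuristic explanation. A wave loses wave number at each reflection on a receding wall, so what leaks out of a resonance never comes back to it. Suppose that trapped states exist on a set of codimension $d+1$ in the torus of phases. A typical line $k\mapsto kL$ comes within $k^{-1/d}$ of this set, which produces states of lifetime $k^{2/d-1}$. This tends to zero only if $d\ge3$, whereas a triangle or a cut of two edges gives $d=2$. Such counts are familiar from the study of narrow resonances \cite{GSS,CT}. We prove the estimates that we need.

It remains to see why a single point observes everything that is not trapped. Since the variables do not separate, the Fourier series of \cite{H} are not available. We use instead that translations along moving edges do not commute. They generate a quantum torus, and an argument of McConnell and Pettit \cite{MP} then yields a B\'ezout identity. This leads to Theorem~\ref{thm:crit}, which is not restricted to degree three. We treat constant speeds only, and the constant $c(\tau)$ comes from a compactness argument.

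\section{Main Results}

We first solve \eqref{S} by the method of images, using the bond scattering matrix of \cite{KS}. Let $\cB$ be the set of \emph{bonds} (oriented edges), $\bar b$ the reverse of $b$, and $\cB_v$ the set of bonds starting at $v$. Quantities attached to an edge are also indexed by its two bonds. Define a matrix $\sigma$ on $\CC^\cB$ by
\[
\sigma_{bc}=\tfrac2{\deg v}-\delta_{bc}\quad(b,c\in\cB_v,\ v\text{ a junction}),\qquad \sigma_{bb}=-1\quad(b\text{ starts at a wall}),
\]
all other entries being zero. It is an orthogonal involution, and the vertex conditions read $\sigma\bu(0)=\bu(0)$, $\sigma\bu_x(0)=-\bu_x(0)$. Put $(J\bc)_b=c_{\bar b}$ and $S=J\sigma$. On functions on $\RR$ let
\[
Rf(x)=f(-x),\qquad T_e(t)f(x)=e^{i\varepsilon_e(2x-\ell_e(t))/4}f(x-\ell_e(t)).
\]
Direct computation gives $RT_eR=T_e^{-1}$, $\;T_e(t)e^{it\partial_x^2}=e^{it\partial_x^2}T_e(0)$, and
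\begin{equation}\label{comm}
T_eT_f=q_{ef}T_fT_e,\qquad q_{ef}=e^{iw_{ef}/2},\qquad w_{ef}=\varepsilon_eL_f-\varepsilon_fL_e .
\end{equation}
Let $T=\operatorname{diag}(T_b)$. The unitary operator $Q(t)=T(t)S$ on $L_2(\RR)^\cB$ is the product of the involutions $JTR$ and $\sigma R$.

Given $u_0$, let $f_b$ be $u_{0,e}$ extended by zero if $b$ is the chosen orientation of $e$, and let $f_{\bar b}=T_b(0)Rf_b$. Then $JT(0)R\,\mathbf f=\mathbf f$. Set
\[
\bu(t)=\sum_{n\in\ZZ}Q(t)^n e^{it\partial_x^2}\mathbf f .
\]
The operator $Q^n$ moves supports by at least $|n|\min\ell_e$, and its commutators with derivatives grow polynomially in $n$. So for $u_0$ smooth and supported away from the vertices, the series converges locally with all derivatives as long as the lengths are positive. This includes small negative times. The sum is invariant under both involutions. Its restrictions to the intervals $(0,\ell_b(t))$ therefore form a classical solution of \eqref{S}.

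Classical solutions preserve scalar products, and the construction can start at any time. By density we obtain a unitary evolution, which defines the solution for all $u_0\in L_2$. It satisfies $\bu(t)=e^{it\partial_x^2}\bu(0)$ in $\mathcal S'$ and
\begin{equation}\label{unf}
\bu=Q(t)\bu=\sigma R\bu,\qquad \sum_b\int_x^{x+\ell_b(t)}|u_b(x',t)|^2dx'=2\|u_0\|^2\quad(x\in\RR).
\end{equation}
Indeed the last sum has derivative $|S\bu|^2-|\bu|^2=0$ in $x$.

Let $h(\bc)$ be the mean of $c_b$ over $b\in\cB_a$. Then $h(\bu)$ is even in $x$, and its value at $x=0$ is $u(a,t)$. The upper estimate in \eqref{obs} (admissibility) always holds, by \eqref{trace} below. We say that \eqref{S} is \emph{exactly observable from $a$ in time $\tau$} if the lower estimate holds with some $c(\tau)>0$.

\subsubsection*{Trivalent networks}

An edge \emph{leaves} a set of vertices if exactly one of its endpoints lies in the set. Consider the condition
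\begin{equation}\label{G}\tag{G}
\Gamma\text{ has no triangle, and at least three edges leave every non-empty set of junctions.}
\end{equation}
Applied to the set of all junctions, it requires at least three walls.

\begin{theorem}\label{thm:main}
Suppose that all junctions have degree three and all walls recede.
\begin{enumerate}
\item[(a)] Let \eqref{G} hold, and let the speeds $(\varepsilon_e)_{e\in\cE_1}$ be rationally independent. Then for almost every $L\in(0,\infty)^\cE$, the system \eqref{S} is exactly observable from each junction in each time $\tau>0$.
\item[(b)] Let \eqref{G} fail. Then for almost every $L$, all positive speeds and all $\tau>0$,
\[
\inf_{\|u_0\|=1}\ \sum_{v\text{ junction}}\int_0^\tau|u(v,t)|^2dt=0 .
\]
\end{enumerate}
\end{theorem}

An exceptional set is unavoidable in (a) if $\Gamma$ has a cycle. A cycle with commensurable lengths carries a stationary state that vanishes at all vertices.

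\subsubsection*{General networks}

Let $\TT=\RR/2\pi\ZZ$ and $\theta\in\TT^\cE$. A \emph{wave with phases $\theta$} is a family $f_b(x)=p_b\cos x+d_b\sin x$ that satisfies the vertex conditions and $f_{\bar b}(x)=f_b(\theta_b-x)$. Equivalently,
\begin{equation}\label{wave}
\mathbf f=\bc\,e^{ix}+\sigma\bc\,e^{-ix},\qquad \bc=e^{-i\theta}S\bc ,
\end{equation}
where $e^{-i\theta}$ is diagonal. Split $\bc=(\bc_0,\bc_1)$ according to $\cE_0$ and $\cE_1$, and write
\[
(e^{-i\theta}S\bc)_0=Z\bc_0+B\bc_1,\qquad \Lambda(\theta)=\|(1-Z(\theta))^{-1}\|\in[0,\infty].
\]
These depend only on the phases in $\cE_0$. We put $\Lambda=0$ if $\cE_0=\emptyset$. The matrix $Z$ is a contraction, and $\ker(1-Z)$ corresponds to the waves supported in $\cE_0$. One may think of $\Lambda$ as a dwell time in the fixed part of the network.

\begin{theorem}\label{thm:crit}
Suppose that all junctions other than $a$ have degree at least three, and that:
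\begin{enumerate}
\item[(i)] $\pi$ and the numbers $w_{ef}$, one for each pair $\{e,f\}\not\subset\cE_0$ of distinct edges, are rationally independent;
\item[(ii)] $\Lambda(kL)<\infty$ for all $k>0$, and $\Lambda_n=\max_{n\le k\le n+1}\Lambda(kL)$ satisfies
\[
\lim_{A\to\infty}\ \limsup_{N\to\infty}\ \frac1N\sum_{1\le n\le N,\ \Lambda_n>A}\Lambda_n=0 .
\]
\end{enumerate}
Then \eqref{S} is exactly observable from $a$ in every time $\tau>0$.
\end{theorem}

For example, (ii) holds for all lengths if $\Gamma$ is a tree with at most one wall at rest. No non-zero wave is then supported in $\cE_0$, so $\Lambda$ is bounded.

\begin{remark}\label{rem:res}
Some arithmetic condition is needed even on the interval $(0,1+\varepsilon t)$, with the sensor at $a\in(0,1)$. Let $a\varepsilon=\pi$. In the Doescher--Rice series take the coefficients $e^{i\pi an^2}$ for $1\le n\le N$. With $z=\exp(i\pi a-i\pi^2t/\ell)$ we get
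\[
|u(a,t)|=(2\ell)^{-1/2}\Bigl|\sum_{n=1}^N\bigl(z^{n(n+1)}-z^{n(n-1)}\bigr)\Bigr|\le\sqrt2,\qquad\|u_0\|^2=N .
\]
This case has to be excluded from \cite[Theorem 2.5]{H}.
\end{remark}

\begin{remark}
The motion is essential. Suppose that there are at least two walls and that all are at rest. A unit flow between two walls lies in $\ker(1-S)$. For any $\bc$ in this kernel, $\bc+\sigma\bc=\bc+J\bc$ is $J$-invariant, constant on each $\cB_v$ and zero at the walls, so it vanishes. Choose $k_j\to\infty$ with $e^{ik_jL}\to1$. By Hurwitz's theorem, $\det(1-e^{-ikL}S)$ has zeros $k_j+o(1)$, and they are real since $S$ is unitary. The corresponding normalized eigenfunctions tend to zero at all junctions. Hence \eqref{obs} fails for every $L$.
\end{remark}

\section{Proof of the main results}

From now on $T_e$ and $Q$ are taken at $t=0$. We keep the same letters for their action on Fourier transforms:
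\[
T_eG(k)=e^{-iL_e(k-\varepsilon_e/4)}G(k-\varepsilon_e/2).
\]

\subsection{Flux and trace estimates}

The first lemma uses that all walls move outwards.

\begin{lemma}\label{lem:flux}
For $\bG\in L_2(\RR_k)^\cB$ we have
\begin{gather}
\int_\RR\Bigl|\sum_b|G_b(k+\varepsilon_b/2)|^2-|\bG(k)|^2\Bigr|\,dk\le2\|\bG\|\,\|(1-Q)\bG\|,\label{flux1}\\
\sup_n\int_n^{n+1}|\bG_1|^2dk\le C\|\bG\|\,\|(1-Q)\bG\|.\label{flux2}
\end{gather}
For every solution, the Fourier transform $\hat\bu_1$ of $\bu_1(\cdot,0)$ is a function, and
\begin{equation}\label{flux3}
\sup_n\|\hat\bu_1\|_{L_2(n,n+1)}\le C\|u_0\| .
\end{equation}
\end{lemma}

\begin{proof}
Since $|\bG(k)|^2=\sum_b|(Q\bG)_b(k+\varepsilon_b/2)|^2$, Cauchy--Schwarz gives \eqref{flux1}. The expression inside the modulus is the derivative of $\sum_b\int_k^{k+\varepsilon_b/2}|G_b|^2$, which vanishes at infinity. This gives \eqref{flux2}.

Now apply \eqref{flux2} to the Fourier transform of $\beta(x/N)\bu(x,0)$, where $\beta$ is a test function with $\beta(0)=1$. By \eqref{unf}, the two norms on the right are at most $CN^{1/2}\|u_0\|$ and $CN^{-1/2}\|u_0\|$. Letting $N\to\infty$ proves \eqref{flux3}.
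\end{proof}

\begin{lemma}\label{lem:ode}
Fix $M>0$ and an even $\zeta\in C_c^\infty(-M,M)$ with $\int\zeta=1$. For $\omega\in\RR$ and $v\in H^2(-2M,2M)$, put $N=\|v\|_{L_2}+\|v''+\omega v\|_{L_2}$ and $g(k)=\int\zeta ve^{-ikx}dx$. Then $|v(0)|\le CN$, and for $k\ge1$
\begin{align*}
\|v\|_{L_2(-M,M)}&\le CN/k&&\text{if }\omega=-k^2,\\
\sup_{|x|\le M}|v(x)-g(k)e^{ikx}-g(-k)e^{-ikx}|&\le CN/k&&\text{if }\omega=k^2 .
\end{align*}
The constant $C$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
Let $\beta$ be a cutoff equal to $1$ on $[-M,M]$. Multiplying $v''+\omega v$ by $\beta^2\bar v$ gives $\|(\beta v)'\|^2-\omega\|\beta v\|^2\le CN^2$. This settles the claims for $\omega<1$. For $\omega=k^2\ge1$, variation of constants gives $v=\alpha_+e^{ikx}+\alpha_-e^{-ikx}+O(N/k)$. It follows that $|\alpha_\pm|\le CN$ and $g(\pm k)=\alpha_\pm+O(N/k)$.
\end{proof}

Let $I$ be an open interval and $\chi\in C_c^\infty(I)$. Applying the lemma to $v=\int\chi(t)f(x,t)e^{i\omega t}dt$ and using Plancherel's theorem, we obtain
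\begin{equation}\label{trace}
\|\chi f(0,\cdot)\|_{L_2}\le C\bigl(\|f\|+\|if_t+f_{xx}\|\bigr),
\end{equation}
with norms in $L_2((-2M,2M)\times I)$ on the right. For $f=h(\bu)$ and $\chi=1$ on $[0,\tau]$, this is admissibility.

\subsection{A B\'ezout identity}

Let $\cA$ be the abstract algebra over $\CC$ generated by the $T_e^{\pm1}$ subject to \eqref{comm}. For $I\subset\cE$ let $\cA_I$ be the subalgebra generated by the $T_e^{\pm1}$ with $e\in I$. Note that $\cA_{\cE_0}$ is commutative.

\begin{proposition}\label{prop:bez}
Suppose that $\Gamma$ has no loop, that all junctions other than $a$ have degree at least three, and that (i) holds. Then there are a non-zero Laurent polynomial $P\in\cA_{\cE_0}$, a matrix $A_1$ and a column $A_2$ over $\cA$ such that
\begin{equation}\label{bez}
P\cdot\mathrm{Id}=A_1(1-Q)+A_2\,h .
\end{equation}
\end{proposition}

The first step of the proof is a non-commutative counterpart of the generic non-vanishing of eigenfunctions at vertices \cite{BL}. The second follows the idea of \cite{MP} that a generic quantum torus has no small modules.

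\begin{proof}
Let $\cM$ be the left $\cA$-module with generators $u_b$ and relations $\bu=Q\bu$, $h(\bu)=0$. Each $\cA_I$ is a Noetherian domain, so it has a skew field of fractions $D_I$. Put $\cM_I=D_I\otimes_{\cA_I}\cM$. An element of $\cM$ vanishes in $\cM_I$ exactly when a non-zero element of $\cA_I$ annihilates it. Each $T_e$ acts bijectively on $\cM_I$, with $T_ed=\alpha_e(d)T_e$, where $\alpha_e$ is the automorphism of $D_I$ given by $\alpha_e(T_g)=q_{eg}T_g$. Hence $\cM_I=0$ as soon as all $u_b$ vanish in it.

It suffices to prove $\cM_{\cE_0}=0$. The product $P$ of non-zero annihilators of the $u_b$ then annihilates all of them, which is \eqref{bez}.

Give the edges rationally independent weights $\gamma_e>0$, and give $T^\nu$ the weight $\gamma\cdot\nu$. The least weight occurring in an element defines a valuation $\val$ on $\cA_I$. It extends to $D_I$ and is preserved by each $\alpha_e$.

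\emph{Step 1: $\cM_I=0$ for $I=\cE\setminus\{e\}$.} Let $b_1,b_2$ be the bonds of $e$, starting at $v_1\ne v_2$. The relations $u_c=T_c\sum_{c'}\sigma_{\bar cc'}u_{c'}$ for $c\ne b_1,b_2$ form a linear system over $D_I$ for these $u_c$. Its matrix differs from the identity by entries of positive valuation. So it is invertible, and the Neumann series gives the inverse up to terms of arbitrarily large valuation. Thus in $\cM_I$
\[
u_c=g_{c1}u_{b_1}+g_{c2}u_{b_2},\qquad\val g_{ci}>0\qquad(c\ne b_1,b_2),
\]
where $g_{ci}$ expands as a sum over the walks that start with $c$, avoid $e$ and end at $v_i$.

The relation $h(\bu)=0$ becomes $\beta_1u_{b_1}+\beta_2u_{b_2}=0$. Here $\val\beta_i$ is the weighted distance from $a$ to $v_i$ in $\Gamma\setminus e$. Indeed the shortest walk is unique, and its coefficient is a product of non-zero factors $2/\deg v$. At least one of the two distances is finite, and they differ by the independence of the weights. Say $\val\beta_1<\val\beta_2$. Then $v_2\ne a$, and
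\[
u_{b_1}=\xi u_{b_2},\qquad\val\xi>0 .
\]
So every $u_c$ with $c\ne b_2$ is a multiple of $u_{b_2}$, with a coefficient of positive valuation. The two remaining relations take the form
\[
T_e^{-1}u_{b_1}=(\sigma_{b_2b_2}+\rho_1)u_{b_2},\qquad T_e^{-1}u_{b_2}=\rho_2u_{b_2},\qquad\val\rho_i>0 .
\]
Therefore $\bigl(\sigma_{b_2b_2}+\rho_1-\alpha_e^{-1}(\xi)\rho_2\bigr)u_{b_2}=0$. Since $\deg v_2\ne2$, we have $\sigma_{b_2b_2}\ne0$, and the bracket has valuation zero. Hence all $u_c$ vanish in $\cM_I$.

\emph{Step 2.} Suppose $\cM_{\cE_0}\ne0$, and take a maximal $I\supset\cE_0$ with $\cM_I\ne0$. By Step 1 there are two distinct edges $e,f\notin I$.

By maximality, for each $b$ and each $g\notin I$ there is a relation $\sum_{j=0}^{n_g}a_jT_g^ju_b=0$ with $a_j\in\cA_I$ and $a_0a_{n_g}\ne0$. Multiplying these relations by monomials, we can reduce the exponents one at a time. Thus the elements $T^\nu u_b$ with $0\le\nu_g<n_g$ for $g\notin I$ span $\cM_I$, and $n=\dim_{D_I}\cM_I$ is finite.

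Let $X_e,X_f\in GL_n(D_I)$ describe the action of $T_e,T_f$ on a basis. By \eqref{comm},
\begin{equation}\label{mat}
\alpha_e(X_f)X_e=q_{ef}\,\alpha_f(X_e)X_f .
\end{equation}
Let $\mathcal G\subset\CC^*$ be the group generated by $-1$ and the $q_{gg'}$ with $g\in I$, $g'\in\cE$. The coefficient of the term of least weight is multiplicative modulo $\mathcal G$. It defines a homomorphism $D_I^*\to\CC^*/\mathcal G$ that is invariant under $\alpha_e$ and $\alpha_f$. Compose it with the Dieudonn\'e determinant. The resulting homomorphism on $GL_n(D_I)$ is again invariant, as one checks on transvections and diagonal matrices. Applied to \eqref{mat}, it gives $q_{ef}^n\in\mathcal G$, which contradicts (i).
\end{proof}

\subsection{Point observability}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
A loop $e$ would give $\Lambda(kL)=\infty$ at $k=2\pi/L_e$. So there is none, and Proposition~\ref{prop:bez} applies. On Fourier transforms, $P$ acts as multiplication by $P(z(k))$, where $z(k)=(e^{-ikL_e})_{e\in\cE_0}$. This entire function of $k$ is not identically zero, because by (i) the fixed lengths are rationally independent. Note also that $\Lambda(-\theta)=\Lambda(\theta)$.

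\emph{Step 1: uniqueness.} Let $u(a,\cdot)=0$ on $(0,\tau)$. By the equation, $h(\bu)$ is $C^1$ in $x$ with values in $H^{-1}(0,\tau)$. It is even, so both its Cauchy data at $x=0$ vanish. Holmgren's theorem, applied to $\mathbf 1_{x>0}h(\bu)$, gives $h(\bu)=0$ on $\RR\times(0,\tau)$, and hence at $t=0$.

By \eqref{bez}, $\hat\bu$ has discrete support. By \eqref{flux3}, $\bu_1=0$. Then $(1-Z(kL))\hat\bu_0=0$, so $\hat\bu$ is supported at $k=0$ by (ii). By \eqref{unf}, $\bu(\cdot,0)$ is a constant vector fixed by $\sigma$ and $J$. Since $\Gamma$ is connected and $\bu_1=0$, this vector is zero.

\emph{Step 2: reduction to amplitudes.} Suppose that the theorem fails. Then there are solutions $u^j$ with $\|u_0^j\|=1$ and $u^j(a,\cdot)\to0$ in $L_2(0,\tau)$. By Step 1 and admissibility, $u_0^j\rightharpoonup0$.

For $\Phi\in C_c^\infty(\RR\times(0,\tau))$ and a free solution $f$, put
\[
E_\Phi f(k)=\iint\Phi f\,e^{-ikx+ik^2t}\,dx\,dt .
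\]
Cauchy--Schwarz in $x$ and Plancherel in $t$ give the first of the following formulas, and integration by parts gives the second:
\begin{equation}\label{E}
\|\langle k\rangle^{1/2}E_\Phi f\|\le C_\Phi\|f\|_{L_2(\operatorname{supp}\Phi)},\qquad
2ik\,E_{\Psi_x}f=E_{\Psi_{xx}-i\Psi_t}f .
\end{equation}
Take $M>\max\ell_e(\tau)$, $\zeta$ as in Lemma~\ref{lem:ode}, $0\ne\chi\in C_c^\infty(0,\tau)$, and $\Phi=\zeta(x)\chi(t)$. From $\bu=Q(t)\bu$ and $T_e(t)e^{it\partial_x^2}=e^{it\partial_x^2}T_e$ we get
\[
\bigl((1-Q)E_\Phi\bu\bigr)_b=E_{\partial_x\Psi_b}u_b,\qquad\Psi_b(x,t)=\int_{x-\ell_b(t)}^x\Phi(x',t)\,dx' .
\]
Put $\bG^j=\langle k\rangle^{1/2}E_\Phi\bu^j$ and $\bF^j=(1-Q)\bG^j$. By \eqref{E} and \eqref{unf}, the sequences $\bG^j$ and $\langle k\rangle\bF^j$ are bounded in $L_2$. By weak convergence both tend to zero in $L_{2,\rm loc}$. In particular $\bF^j\to0$ in $L_2$.

Now apply Lemma~\ref{lem:ode} to $\mathbf v^j(x,\omega)=\int\chi\bu^je^{i\omega t}dt$. The corresponding $N(\omega)$ are bounded in $L_2(d\omega)$. Since $h(\bu^j)$ is even, the last estimate of the lemma at $x=0$ gives
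\[
\int_{|k|>K}|h(\bG^j)|^2dk\le C\|\chi u^j(a,\cdot)\|^2+CK^{-2}.
\]
Thus $h(\bG^j)\to0$ in $L_2$. The lemma also gives
\[
\int_{|\omega|>K^2}\|\mathbf v^j\|^2_{L_2(-M,M)}d\omega\le C\|\bG^j\|^2+CK^{-2}.
\]
The integral over $|\omega|\le K^2$ tends to zero, by Rellich's theorem and dominated convergence. The integral over all $\omega$ is bounded below, by \eqref{unf}. We therefore reach a contradiction if we show that $\bG^j\to0$ in $L_2$ along a subsequence.

\emph{Step 3: the moving edges.} By \eqref{bez}, $P(z(k))\bG^j\to0$ in $L_2$. If $\cE_0=\emptyset$ we are done. Otherwise, pass to a subsequence along which the images of $|G_b^j|^2dk$ under $k\mapsto z(k)$ converge weakly to measures $\mu_b$ on the compact torus. These are carried by $\{P=0\}$. Let $\mu$ be the sum of the $\mu_b$ over the moving bonds, and let $z_b=z(\varepsilon_b/2)$. In \eqref{flux1} the fixed bonds cancel, and in the limit
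\begin{equation}\label{stat}
\mu(Y)=\sum_{b\text{ moving}}\mu_b(z_bY)\qquad\text{for all Borel sets }Y .
\end{equation}

Suppose $\mu\ne0$. Choose an irreducible algebraic set $Y\subsetneq(\CC^*)^{\cE_0}$ of least dimension with $\mu(Y)>0$. For $0\ne\nu\in\ZZ^{\cE_1}$, the point $z^\nu=\prod z_e^{\nu_e}$ generates a dense subgroup of the compact torus, by (i) and Kronecker's theorem. That torus is Zariski dense, so $z^\nu Y\ne Y$. The translates $z^\nu Y$ thus meet in sets of lower dimension, which are $\mu$-null. Consequently the numbers
\[
m_n=\sum_{\nu:\ \sum_e\nu_e=n}\mu(z^\nu Y),\qquad n\in\ZZ,
\]
have a finite sum. But \eqref{stat} says that $m_n=m_{n+1}$, and $m_0>0$. Hence $\mu=0$, that is, $\bG_1^j\to0$ in $L_2$.

\emph{Step 4: the fixed edges.} Let $X=(1-Z)^{-1}$. From $ZZ^*+BB^*=1$ we get
\begin{equation}\label{X}
XB(XB)^*=X+X^*-1 .
\end{equation}
Since $\bG_0^j=XB\bG_1^j+X\bF_0^j$, it follows that
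\[
|\bG_0^j(k)|^2\le4\Lambda(kL)|\bG_1^j(k)|^2+2\Lambda(kL)^2|\bF^j(k)|^2 .
\]
Let $\eta>0$. By (ii) there are $A$ and $K_0$ such that $\sum_{n\le2K,\,\Lambda_n>A}\Lambda_n\le\eta K$ for $K\ge K_0$. Increasing $K_0$, we also have $\Lambda(kL)\le\eta|k|$ for $|k|\ge K_0$. For dyadic $K\ge K_0$ put
\[
e_K=\int_{K/4\le|k|\le8K}\bigl(|\bG^j|^2+|k\bF^j|^2\bigr)dk,
\]
so that $\sum_Ke_K\le C$. Apply \eqref{flux2} to $\bG^j$ times a smooth cutoff at scale $K$. This shows that $\int|\bG_1^j|^2\le Ce_K/K$ on every unit interval in $K\le|k|\le2K$. Hence
\[
\int_{K\le|k|\le2K}|\bG_0^j|^2\le4A\int_{K\le|k|\le2K}|\bG_1^j|^2+C(\eta+\eta^2)e_K .
\]
Sum over $K$, and use Step 3 and the local convergence. We obtain $\limsup_j\|\bG^j\|^2\le C(\eta+\eta^2)$, with $C$ independent of $\eta$. This is the required contradiction.
\end{proof}

\subsection{Dwell times on trivalent networks}

In this subsection $\cE_0\ne\emptyset$. We first reduce (ii) to an integral over the torus, in the spirit of \cite{BG}.

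\begin{lemma}\label{lem:avg}
If $\Lambda\in L_q(\TT^{\cE_0})$ for some $q>2$, then (ii) holds for almost every $L$.
\end{lemma}

\begin{proof}
The function $1/\Lambda$ is the least singular value of $1-Z$, so it is Lipschitz. For $F\ge0$ and $k\ge k_0>0$, the integral of $F(kL)$ over a fixed box of lengths is at most $C\int F$. Hence for almost every $L$ the function $\Lambda(kL)^2$ is locally integrable on $k>0$. By the Lipschitz property it is then finite everywhere.

Put $F_A=\Lambda^2\mathbf 1_{\Lambda>A}$. If $\Lambda_n>A$ and $A$ is large, then $\Lambda(kL)\ge\Lambda_n/2$ on a subinterval of $[n,n+1]$ of length $c/\Lambda_n$. Therefore
\[
\sum_{n<N,\ \Lambda_n>A}\Lambda_n\le C\int_1^NF_{A/2}(kL)\,dk .
\]
Truncation gives $F_{A/2}\le\varphi_N+F_{N^\delta}$, where $0\le\varphi_N\le F_{A/4}$ and $\varphi_N$ has Lipschitz norm at most $C_AN^{3\delta}$.

The integral of $N^{-1}\int_1^NF_{N^\delta}(kL)dk$ over a box is $O(N^{-\delta(q-2)})$. So this quantity tends to zero along dyadic $N$, for almost every $L$.

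Almost every $L$ also satisfies $|\nu\cdot L|\ge c|\nu|^{-|\cE_0|}$ for $0\ne\nu\in\ZZ^{\cE_0}$. Approximation by Fej\'er means then shows that $N^{-1}\int_0^N\varphi_N(kL)dk$ differs from the mean of $\varphi_N$ by $O(N^{3\delta-\delta_0})$, where $\delta_0>0$ depends only on $|\cE_0|$. Take $3\delta<\delta_0$. The upper limit in (ii) is then at most $C\int F_{A/4}$, which tends to zero as $A\to\infty$.
\end{proof}

We need a version of the power counting theorem \cite{W}.

\begin{lemma}\label{lem:pc}
Let $\mathcal C\subset\RR^n$ be a closed polyhedral cone, let $N_i$ be finitely many non-zero linear maps on $\RR^n$, and let $\alpha_i\in\RR$. Suppose that for each $r\in\mathcal C\setminus\{0\}$ for which $I(r)=\{i:N_ir=0\}$ is not empty,
\begin{equation}\label{pc}
\operatorname{codim}\bigcap_{i\in I(r)}\ker N_i+\sum_{i\in I(r)}\alpha_i>0 .
\end{equation}
Then $\prod_i|N_ir|^{\alpha_i}$ is integrable on $\mathcal C\cap\{1\le|r|\le2\}$.
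\end{lemma}

\begin{proof}
Cut $\mathcal C$ into simplicial cones on which every coordinate of every $N_i$ has one sign. On such a cone write $r=\sum t_j\rho_j$. It suffices to treat the sector $t_1\ge\dots\ge t_n\ge0$, where $t_1\asymp1$. There $|N_ir|\asymp t_{j(i)}$, with $j(i)$ the first index such that $N_i\rho_j\ne0$. After the substitution $t_{j+1}=x_jt_j$, the variable $x_j\in(0,1)$ has the exponent $n-j-1+\sum_{j(i)>j}\alpha_i$. For $r=\rho_1+\dots+\rho_j$ we have $I(r)=\{i:j(i)>j\}$, and the codimension in \eqref{pc} is at most $n-j$. So each exponent exceeds $-1$.
\end{proof}

\begin{proposition}\label{prop:mom}
If all junctions have degree three, all walls recede and \eqref{G} holds, then $\Lambda\in L_q(\TT^{\cE_0})$ for $2<q<9/4$.
\end{proposition}

\begin{proof}
Note that \eqref{G} excludes loops.

\emph{Step 1: amplitudes as coordinates.} For a real wave write $(p_b,d_b)=r_b(\cos\phi_b,\sin\phi_b)$. Then $r_b=r_{\bar b}$, and $\theta_b=\phi_b+\phi_{\bar b}$ when $r_b>0$. At a junction with bonds $1,2,3$ we have $p_1=p_2=p_3=p$ and $d_1+d_2+d_3=0$. Put
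\[
\Delta=d_1^2+d_2^2+d_3^2,\qquad s_0=r_1+r_2+r_3,\qquad s_i=s_0-2r_i,\qquad\osc=|(r_1-r_2,r_2-r_3)| .
\]
From $r_i^2=p^2+d_i^2$ and $\Delta^2=2\sum d_i^4$ we obtain
\begin{equation}\label{heron}
s_0s_1s_2s_3=p^2(3p^2+2\Delta),\qquad\Delta^2=2\sum_{i<j}(r_i^2-r_j^2)^2 .
\end{equation}
Hence $r=(r_e)$ lies in the cone $\mathcal C$ on which all $s_i\ge0$ at all junctions. Moreover $r$ determines $\Delta$, and so all $p_b$ and $d_b$ up to sign. Finally,
\begin{equation}\label{low}
|p|\Delta\ge c\,(s_0s_1s_2s_3)^{1/2}\osc .
\end{equation}

Call a wave \emph{regular} if $p\Delta\ne0$ at every junction. Consider a non-zero irregular wave, and let $H\subset\cE$ be its support. Its amplitudes lie in one of finitely many hyperplanes of $\RR^H$. If $H=\cE$ this follows from \eqref{heron}. Otherwise some junction has $r_3=0$ and $r_1=r_2>0$. The ray through $r$ determines the phases on $H$ up to finitely many choices. So the phases that admit a non-zero irregular wave form a semialgebraic set $\mathcal N\subset\TT^\cE$ of codimension at least two.

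\emph{Step 2: reduction to an integral over waves.} If $Z$ has the eigenvalue $1$, then $\theta\in\mathcal N$ whatever the phases in $\cE_1$ are. Adding $s$ to all phases multiplies $Z$ by $e^{-is}$. Hence for almost all phases, all eigenvalues $\lambda$ of $Z$ satisfy $|\lambda|<1$.

By \eqref{X}, $X+X^*\ge0$. In an orthonormal basis that makes $X$ triangular, its entries are therefore at most twice the largest modulus of a diagonal entry, as observed in \cite{DS}. Together with the trace of \eqref{X}, this gives
\[
\Lambda\le C\sum_\lambda\frac1{|1-\lambda|},\qquad W:=\|XB\|_{HS}^2=\sum_\lambda\frac{1-|\lambda|^2}{|1-\lambda|^2}.
\]
Replace $\lambda$ by $e^{-is}\lambda$. The $q$-th power of a term of either sum has an integral in $s$ comparable to $(1-|\lambda|)^{1-q}$. Thus $\int\Lambda^q\le C\int W^q$.

Define $\Sigma$ by $e^{-i\theta}S(XB\bc_1,\bc_1)=(XB\bc_1,\Sigma\bc_1)$. It is unitary, so it has a unit eigenvector with $|XB\bc_1|^2\ge cW$. Adding a common constant to the phases in $\cE_1$, we can make its eigenvalue equal to $1$. The real or the imaginary part of \eqref{wave} is then a non-zero wave with
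\[
W|r_{\cE_1}|^2\le C|r|^2 .
\]

Let $\xi\in\RR^{2|\cE|}$ collect the pairs $(p_b,d_b)$, for one bond of each edge. Let $\mathcal X$ be the set of $(\xi,\theta)$ that describe a regular wave with $1<|r|<2$. It is cut out by the $2|\cE|$ vertex conditions. In the coordinates $(r_e^2,\phi_b)$, the measure $d\xi\,d\theta$ is a constant multiple of Lebesgue measure. The Jacobian of the vertex conditions with respect to the $\phi_b$ is a product over the vertices. A wall contributes $\pm r_e$, and a junction contributes
\[
\det\begin{pmatrix}-d_1&d_2&0\\0&-d_2&d_3\\p&p&p\end{pmatrix}=-\tfrac12p\Delta .
\]
So $\mathcal X$ is a manifold with local coordinates $r$, and it has boundedly many points over each $r$. The vertex conditions have bounded derivatives in $(\xi,\theta)$. The Riemannian volume of $\mathcal X$ is therefore dominated by their Leray measure:
\[
d\mathrm{vol}\le C\prod_{e\in\cE_0}r_e\prod_{\text{junctions}}(|p|\Delta)^{-1}\,dr .
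\]

At a junction $\sum r_b^2\,\mathrm d\phi_b=\sum(p\,\mathrm dd_b-d_b\,\mathrm dp)=0$, and at a wall $\phi_b$ is locally constant. This gives the Hadamard relation $\sum_er_e^2\,\mathrm d\theta_e=0$ on $\mathcal X$; compare \cite{CdV}. It implies $|\bigwedge_{e\ne f}\mathrm d\theta_e|\le Cr_f^2$ for each $f$. Hence the map
\[
\mathcal X\to\TT^{\cE_0}\times(\TT^{\cE_1}/\text{constants})\times(1,2),\qquad(\xi,\theta)\mapsto(\theta,|r|),
\]
has Jacobian at most $C|r_{\cE_1}|^2$. Since $\mathcal N$ projects to a null set, almost every point of the target has a preimage with $W\le C|r_{\cE_1}|^{-2}$. The area formula and \eqref{low} now give, with $\alpha=2q-2<5/2$,
\begin{equation}\label{int}
\int W^q\le C\int_{\mathcal C\cap\{1\le|r|\le2\}}|r_{\cE_1}|^{-\alpha}\prod_{e\in\cE_0}r_e\prod_{\text{junctions}}\frac1{(s_0s_1s_2s_3)^{1/2}\osc}\;dr .
\end{equation}

\emph{Step 3: power counting.} Fix $r\in\mathcal C\setminus\{0\}$ with support $H$. The junctions at which a factor vanishes are of four types:
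\begin{center}
\begin{tabular}{clcc}
type&amplitudes&sum of exponents&equations on $\RR^H$\\\hline
0&$r_1=r_2=r_3=0$&$-3$&0\\
1&$r_1=r_2>0=r_3$&$-1$&1\\
2&$r_3=r_1+r_2$, all positive&$-1/2$&1\\
3&$r_1=r_2=r_3>0$&$-1$&2
\end{tabular}
\end{center}
Let $n_i$ be the number of junctions of type $i$, and let $\varrho$ be the rank of the equations in the last column. Put $m_i=|\cE_i\setminus H|$. The codimension in \eqref{pc} is $m_0+m_1+\varrho$. Counting the ends of edges outside $H$ gives $2m_0+m_1=3n_0+n_1$. So the left side of \eqref{pc} equals
\[
\delta-\alpha\mathbf 1_{\{H\subset\cE_0\}},\qquad\text{where }\ \delta=\varrho-\tfrac12n_2-n_3 .
\]
The number $\delta$ is additive over the components of $H$. We estimate it for one component $H'$, and now let $n_i$ and $\varrho$ refer to $H'$.

Choose a rooted spanning tree of $H'$, and list children before parents. Each non-root vertex of type 1, 2 or 3 has an equation involving the edge to its parent. That edge occurs in no earlier equation. Hence
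\[
\delta\ge n_1+\tfrac12n_2-1,
\]
and the term $-1$ can be dropped if $H'$ has a vertex of none of these types, which we then take as the root.

Suppose that $H'$ contains a wall. Then $\delta>0$ unless $n_1=n_2=0$, and in that case $H'=\Gamma$. If also $n_3=0$, no factor vanishes and there is nothing to check. If $n_3>0$, the first listed vertex of type 3 contributes both its equations, so $\delta\ge1$.

Suppose that $H'$ contains no wall. Every edge that leaves its vertex set starts at a junction of type 1, so $n_1\ge3$ by \eqref{G}. Thus $\delta\ge5/2$, except possibly when $n_1=3$ and all other vertices have type 3. In that case the equations say that all amplitudes on $H'$ are equal. So $\varrho=|H'|-1=2+\frac32n_3$ and $\delta=2+\frac12n_3$. Since $H'$ is not a triangle, $n_3\ge1$, and again $\delta\ge5/2$.

This proves \eqref{pc}, and Lemma~\ref{lem:pc} shows that \eqref{int} is finite.
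\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The speeds are rationally independent, so every non-trivial integer combination of the $w_{ef}$ in (i) is a non-zero linear form in $L$. Hence (i) holds for almost every $L$. So does (ii), by Proposition~\ref{prop:mom} and Lemma~\ref{lem:avg}, or trivially if $\cE_0=\emptyset$. Theorem~\ref{thm:crit} applies at every junction.
\end{proof}

\subsection{Long-lived states}

\begin{lemma}\label{lem:Y}
In the setting of Theorem~\ref{thm:main}(b), let $\eta>0$. There is a non-empty smooth submanifold $Y\subset\TT^{\cE_0}$ of codimension at most three on which $\ker(1-Z)$ is spanned by a single unit vector, whose wave has modulus less than $\eta$ at all junctions.
\end{lemma}

\begin{proof}
We start with a remark valid on any graph. Let $\bc,\bc'$ satisfy \eqref{wave} for phases that differ only on the edge $e$. Since $S$ is unitary, their restrictions to the two bonds of $e$ are orthogonal. So at most two values of $\theta_e$ admit a wave that is non-zero on $e$. By Fubini's theorem, if the phases on a subgraph are fixed, then for almost all values of the other phases every wave is supported in that subgraph.

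Since \eqref{G} fails, there is a connected subgraph $H\subset\cE_0$ with degrees two and three that either is a triangle or has at most two vertices of degree two. For the second case, take the subgraph induced by a smallest non-empty set of junctions that at most two edges leave.

Let $Y_H\subset\TT^H$ be the set of phases for which the waves of $\Gamma$ supported in $H$ form a line and satisfy the required bound. We claim that this semialgebraic set has codimension at most three. If $H$ is a cycle, it has at most three edges, and $0\in Y_H$ with the wave $\sin x$.

Otherwise erase the vertices of degree two, to obtain a trivalent graph $H^\circ$. Choose a cycle in $H^\circ$, and give it zero phases and the other edges generic ones. By the remark, the only wave on $H^\circ$ is $\sin x$ along the cycle, up to a factor. It vanishes at all vertices of $H^\circ$. Perturbing this simple eigenvalue, we get a hypersurface of phases on which $H^\circ$ has a single wave, real and as small as we like at the vertices. On each edge this wave is a real sinusoid. We put the erased vertices back at its zeros, which is possible because phases are taken modulo $2\pi$. The wave then extends by zero to $\Gamma$. So $\dim Y_H\ge|H^\circ|-1\ge|H|-3$, as claimed.

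By the remark again, the required properties hold for $\theta_H\in Y_H$ and almost all other phases. They define a semialgebraic set of codimension at most three. Take for $Y$ a smooth piece of top dimension.
\end{proof}

\begin{lemma}\label{lem:kh}
Let $Y\subset\TT^n$ be a non-empty smooth submanifold of codimension at most three. Then $\liminf_{k\to\infty}k\dist(kL,Y)^2=0$ for almost every $L\in\RR^n$.
\end{lemma}

\begin{proof}
Rescale the period to $1$. Adding coordinates if necessary, assume that the codimension is three. After a permutation of coordinates, a piece of $Y$ is a graph $(\theta_1,\theta_2)=\gamma(\theta')$ over a hypersurface $Y'\subset\TT^{n-2}$. For almost every $L'$, the flow $k\mapsto kL'$ is minimal and is transversal to $Y'$ at some point. So it meets $Y'$ at times $k_j\ge1$ with $1\le k_{j+1}-k_j\le C$.

Fix such an $L'$, a small $\eta>0$ and a square $O\subset\RR^2$ of side $l$. Put $\rho_j=\eta j^{-1/2}$ and
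\[
A_j=\{x\in O:\ \dist_\infty(k_jx-\gamma(k_jL'),\ZZ^2)<\rho_j\},\qquad|A_j|\sim4\rho_j^2l^2 .
\]
In each coordinate, majorize the periodic condition by a multiple of a Fej\'er kernel, of degree at most $1/\rho_j$ and with coefficients $O(\rho_j)$. Majorize the side of $O$ by a non-negative function whose Fourier transform is $O(l)$ and supported in $[-1/l,1/l]$. For $i<j$ this gives
\[
|A_i\cap A_j|\le C(l\rho_i\rho_jN_{ij})^2,\qquad N_{ij}=\#\{(p,q)\in\ZZ^2:|p|\le1/\rho_i,\ |pk_i-qk_j|\le1/l\},
\]
with an absolute constant $C$.

Discard finitely many indices. Two pairs counted by $N_{ij}$ satisfy $|pq'-p'q|\le2/(l\rho_ik_j)<1$. So either $N_{ij}=1$, in which case we put $p_{ij}=\infty$, or all pairs are multiples of one of them, with $1\le q_{ij}\le p_{ij}$. In both cases $N_{ij}\le1+2/(\rho_ip_{ij})$. For fixed $j$, a given pair $(p,q)$ occurs for at most $1+2/(pl)$ indices $i$. Hence $\sum_{i<j}p_{ij}^{-2}\le\log j+C_{l,\eta}$, and for large $N$
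\[
\sum_{i<j\le N}|A_i\cap A_j|\le Cl^2\sum_{i<j\le N}\bigl(\rho_i^2\rho_j^2+\rho_j^2p_{ij}^{-2}\bigr)\le Cl^2\eta^2\log^2N .
\]
Also $\sum_{j\le N}|A_j|\sim4l^2\eta^2\log N$. For such a divergent series, the Kochen--Stone inequality \cite{KoS} states that
\[
|\limsup A_j|\ge\limsup_{N}\frac{(\sum_{j\le N}|A_j|)^2}{\sum_{i,j\le N}|A_i\cap A_j|}.
\]
The right side is at least $c\eta^2|O|$, with $c$ independent of $O$. By Lebesgue's density theorem, almost every $x\in\RR^2$ satisfies the inequality defining $A_j$ infinitely often. Since $\eta$ is arbitrary and $k_j=O(j)$, Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\eta>0$ and take $Y$ from Lemma~\ref{lem:Y}. Unimodular eigenvalues of a contraction are semisimple. So, after shrinking $Y$, the matrix $Z$ has a simple holomorphic eigenvalue $\lambda(\theta)$ near $\overline Y$, equal to $1$ on $Y$. For real $\theta$ we have $|\lambda|\le1$, and therefore
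\[
1-|\lambda(\theta)|\le C\dist(\theta,Y)^2 .
\]
On $Y$, the derivative of $\lambda$ in the direction $L$ is $-i\sum L_b|c_b|^2\ne0$, where $\bc$ is the unit eigenvector. Hence, if $\rho=\dist(k'L,Y)$ is small, there is a complex $\kappa=k'+O(\rho)$ with $\lambda(\kappa L)=1$. Comparing $\log|\lambda|$ at $\kappa L$ and at $(\operatorname{Re}\kappa)L$ gives $\operatorname{Im}\kappa=O(\rho^2)$.

By Lemma~\ref{lem:kh}, for almost every $L$ we obtain a sequence of numbers $\kappa$ and unit vectors $\bc=(\bc_0,0)$ with
\[
Z(\kappa L)\bc_0=\bc_0,\qquad k:=\operatorname{Re}\kappa\to\infty,\qquad k\operatorname{Im}\kappa\to0 .
\]
The functions $c_be^{i\kappa x}+(\sigma\bc)_be^{-i\kappa x}$, for bonds that start at junctions, define a function on $\Gamma$. It satisfies the junction conditions and has modulus at most $2\eta$ at the junctions. On a moving edge it equals $\gamma_be^{-i\kappa x}$, where by unitarity of $S$
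\[
\sum|\gamma_b|^2=|\bc_0|^2-|e^{i\kappa L}\bc_0|^2=o(1/k).
\]
Multiply it on each moving edge by a fixed cutoff $\beta$, equal to $1$ near the junction and vanishing well before the wall. Call the result $\psi$. Then $\|\psi\|\ge c>0$ with $c$ independent of $\eta$. Moreover $\psi''+k^2\psi$ is the sum of a term that is $o(1)$ in $L_2$ and of the terms $-2ik\gamma_b\beta'e^{-ikx}$ on the moving edges.

Let $t$ range over a compact neighbourhood of $[0,\tau]$. For any solution $u$ and any moving bond $b$, \eqref{flux3} gives
\begin{align*}
\Bigl|\int_0^t\!\!\int\beta'(x)e^{ikx+ik^2s}u_b(x,s)\,dx\,ds\Bigr|
&\le C\int\langle k+k'\rangle^{-3}\min\Bigl(1,\frac1{|k^2-k'^2|}\Bigr)|\hat u_b(k')|\,dk'\\
&\le Ck^{-1/2}\|u_0\| .
\end{align*}
Since $k^{1/2}\gamma_b\to0$, Green's formula yields
\[
\langle u(t),e^{-ik^2t}\psi\rangle-\langle u_0,\psi\rangle=o(1)\|u_0\|,
\]
uniformly in $t$ and $u_0$. The evolution is unitary, so the solution with initial value $\psi$ equals $e^{-ik^2t}\psi+o(1)$ in $L_2$, uniformly in $t$.

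For this solution and any junction $a$, apply \eqref{trace} with small $M$ to the even function $h(\bu)-\psi(a)\cos(\kappa x)e^{-ik^2t}$. Both terms on the right are $o(1)$. Hence $\|u(a,\cdot)\|_{L_2(0,\tau)}\le2\eta\sqrt\tau+o(1)$. It remains to let $\eta$ tend to zero along a sequence.
\end{proof}

\section{Point controllability of the dual problem}

Let $z$ solve \eqref{S} with the flux condition at $a$ replaced by
\begin{equation}\label{ctrl}
\sum_e\partial_\nu z_e(a,t)=g(t),\qquad g\in L_2(0,\tau).
\end{equation}
If $z$ is smooth and $u$ is a smooth solution of \eqref{S}, Green's formula gives
\[
\langle z(t),u(t)\rangle=\langle z(0),u_0\rangle-i\int_0^tg(s)\,\overline{u(a,s)}\,ds .
\]
By admissibility, this identity defines a unique $z(t)\in L_2$ for every $z(0)\in L_2$ and every $g$. Let $U$ be the unitary evolution from time $0$ to time $\tau$, and let $\mathcal Ou_0=u(a,\cdot)\in L_2(0,\tau)$. Then
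\[
z(\tau)=U\bigl(z(0)-i\,\mathcal O^*g\bigr).
\]
The operator $\mathcal O^*$ is onto exactly when $\mathcal O$ is bounded below. The same argument applies to controls at several junctions, and we obtain the following statement.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:crit}, or those of Theorem~\ref{thm:main}(a) with $L$ outside the exceptional null set. Then for every $\tau>0$, one scalar control \eqref{ctrl} steers any initial state in $L_2$ to any final state in $L_2$, with
\[
\|g\|_{L_2(0,\tau)}\le c(\tau)^{-1/2}\bigl(\|z(0)\|+\|z(\tau)\|\bigr).
\]
In the setting of Theorem~\ref{thm:main}(b), for almost every $L$, exact controllability fails in every time, even with independent $L_2$ controls at all junctions.
\end{corollary}

\end{document}
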